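\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{Lasserre decoding of expander codes with unrestricted check degrees:
the threshold is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(c,\epsilon,\delta)$-expander code is given by a Tanner graph with $n$ variable nodes of degree $c$, in which each set $S$ of at most $\delta n$ variables meets at least $\epsilon c|S|$ checks. The check degrees are unrestricted.

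Viderman, sharpening a theorem of Feldman et al., showed that for $\epsilon>2/3$ and integral $\epsilon c$, LP decoding corrects a positive fraction of errors that depends only on $\epsilon$ and $\delta$.

We prove that $2/3$ cannot be lowered, even if the linear program is replaced by linearly many levels of the Lasserre (sum-of-squares) hierarchy. For every $\epsilon<2/3$ there are constants $c,\delta$ such that, for every small $\alpha>0$, there are arbitrarily long $(c,\epsilon,\delta)$-expander codes of high rate and check degrees $O(1/\alpha)$ on which $\alpha^{O(1)}n$ levels fail to correct some set of at most $\alpha n$ errors. The method also applies to random $(c,d)$-regular Gallager codes when $d$ has a divisor $2^i+1\ge c\ge 3$. For these codes, $\Omega(n)$ levels cannot prove the natural polynomial inequalities expressing any fixed positive relative distance, or any fixed expansion above $1/2$.
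\end{abstract}

\section{Introduction}
A code with large minimum distance determines the transmitted codeword even after many symbols are corrupted. A basic task of algorithmic coding theory is to understand when the reason for the large distance also yields an efficient decoder. We study this for expander codes under \emph{adversarial} noise, so a decoder has to handle every error pattern of a given size.

A binary linear code of length $n$ is a $(c,\epsilon,\delta)$-expander code if, in some Tanner graph \cite{Tan81} for it, all variable nodes have degree $c$ and each set $S$ of at most $\delta n$ variable nodes has at least $\epsilon c|S|$ neighbors (Definition~\ref{def:exp}). If $\epsilon>1/2$ then each such nonempty set meets some check exactly once, so the minimum distance exceeds $\delta n$. At $\epsilon=1/2$ the distance can be $2$ \cite{Vid13a}.

Sipser and Spielman \cite{SS96} corrected a constant fraction of errors for $\epsilon>3/4$. Feldman et al.\ \cite{FMSSW07} did so for $\epsilon>\frac23+\frac1{3c}$, using the linear programming (LP) decoder of \cite{FWK05}. Viderman \cite{Vid13b} simplified their proof and extended it to $\epsilon>2/3$. His theorem assumes nothing about the check degrees. He also gave a combinatorial decoder for regular graphs with $\epsilon>\frac23-\frac1{6c}$ \cite{Vid13a}. Later work enlarged the decoding radius for $\epsilon>3/4$ \cite{CCLO} and treated general inner codes \cite{COSS,ZG}. In \cite{Vid13b}, Viderman asked whether expansion above $1/2$ suffices to decode regular expander codes from a constant fraction of errors in polynomial time, and he suggested LP decoding as the way to an answer.

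A linear program can be tightened systematically by the Lasserre hierarchy of semidefinite programs \cite{Las01}. Its level $t$ has size $n^{O(t)}$, and its level $n$ finds the nearest codeword. Whether such hierarchies improve on LP decoding was asked in \cite{FWK05,ADS12}. The closest earlier result to ours is by Ghazi and Lee \cite{GL}. For infinitely many $d$, they showed that linearly many levels cannot correct more than about $3n/d$ errors in a random code of check degree $d$. This does not limit what can follow from expansion above $1/2$: such a code has only $cn/d$ checks, so it can expand in this way only on sets of fewer than $2n/d$ variables.

We show that, for the class of codes covered by Viderman's theorem, $2/3$ is the threshold for the hierarchy as well as for the LP. At expansion $\frac23-\frac3c$, with $c$, $\delta$ and the rate all fixed, a sublinear number of levels does not guarantee the correction of \emph{any} constant fraction of errors. The result is unconditional.

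The main step is to construct fractional solutions that survive linearly many levels and have arbitrarily small relative weight, while the degrees of the checks responsible for expansion stay fixed. The solutions of \cite{GL} are pairwise independent inside each check, which ties their relative weight to $1/d$. In ours, variables in a common check are strongly correlated, but the correlation disappears completely along any sufficiently long path. This construction also gives lower bounds for certifying the distance and the expansion of random LDPC codes.

Our results have two limits. They concern the LP and the Lasserre hierarchy, and not all polynomial time algorithms. Also, in the Main Theorem a small fraction of the checks have a degree that grows as the error fraction shrinks. For graphs in which all checks have the same degree $d$, we prove that below $2/3$ the radius can be smaller than $\delta n$ by a factor of almost $d$. This does not exclude a positive radius that depends on $d$.

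\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. For $y\in\{0,1\}^n$ let $\supp(y)=\{i: y_i=1\}$ and $|y|=|\supp(y)|$. A Tanner graph is a bipartite graph $G=(L,R,E)$ with variable nodes $L=[n]$ and check nodes $R$. We write $N(\cdot)$ for neighborhoods. The \emph{syndrome} of a word $y$ is the vector $\sigma\in\F_2^R$ with $\sigma_j=\sum_{i\in N(j)}y_i \bmod 2$. The code of $G$ consists of the words with zero syndrome.

\begin{definition}[Expander codes]\label{def:exp}
The graph $G$ is a \emph{$(c,\epsilon,\delta)$-expander} if all variable nodes have degree $c$ and $|N(S)|\ge\epsilon c|S|$ whenever $S\subseteq L$ and $|S|\le\delta n$. Its code is then a \emph{$(c,\epsilon,\delta)$-expander code}.
\end{definition}

A decoder computes the syndrome $\sigma$ of the received word and looks for the lightest error vector $y$ with this syndrome. Let $V_j(y)$ be $1$ if $\sum_{i\in N(j)}y_i\not\equiv\sigma_j \pmod 2$ and $0$ otherwise. The degree of a real function on $\{0,1\}^n$ is the degree of its multilinear polynomial.

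\begin{definition}[Lasserre decoding]\label{def:las}
Let $t$ be an integer that is at least the largest check degree. A \emph{level-$t$ solution} for $\sigma$ is a linear functional $\pE$ on the functions of degree at most $2t$ such that
\begin{enumerate}
\item $\pE[1]=1$, and $\pE[f^2]\ge0$ whenever $\deg f\le t$;
\item $\pE[fV_j]=0$ whenever $j\in R$ and $\deg f\le 2t-|N(j)|$.
\end{enumerate}
Its \emph{cost} is $\pE|y|$. The level-$t$ decoder \emph{corrects} an error set $U\subseteq[n]$ if every solution of minimum cost for the syndrome of $U$ has $\pE[y_i]=1$ for $i\in U$ and $\pE[y_i]=0$ for $i\notin U$.
\end{definition}

This is the usual notion of success \cite{FWK05,GL}. In particular, the decoder fails on $U$ if some solution costs less than $|U|$.

An indicator function equals its own square. Hence a level-$t$ solution induces, on each $N(j)$, a probability distribution on the patterns of parity $\sigma_j$, and these distributions agree on single variables. Such a family is a feasible point of the LP of \cite{FWK05}, with the same cost. So the level-$t$ decoder corrects every error set that LP decoding corrects. For the same reason, raising the level never hurts.

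\section{Main Results}
The known positive result is the following. It carries over to the decoders of Definition~\ref{def:las}.

\begin{theorem}[\cite{Vid13b}]\label{thm:vid}
Let $\epsilon>2/3$ and let $\epsilon c$ be an integer. On any $(c,\epsilon,\delta)$-expander, LP decoding corrects all sets of at most $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors.
\end{theorem}

We prove that no theorem of this form holds slightly below $2/3$. Throughout this section $A$ is a sufficiently large absolute constant.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $c\ge6$ be divisible by $3$ and let $0<\eta<1$. There are $\delta,\alpha_0>0$, depending only on $c$ and $\eta$, with the following property. For all $0<\alpha<\alpha_0$ and $n_0\ge\alpha^{-2A}$ there is a $(c,\frac23-\frac3c,\delta)$-expander with $n\in[n_0,2n_0]$ variables such that
\begin{enumerate}
\item its code has rate at least $1-\eta$, and its check degrees are $O_{c,\eta}(1/\alpha)$;
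\item the decoder of level $\lfloor\alpha^An\rfloor$ fails on some set of at most $\alpha n$ errors.
\end{enumerate}
\end{theorem}

Note that $\delta$ does not depend on $\alpha$. The choice $\alpha=n_0^{-1/(2A)}$ gives, for $c\ge21$, asymptotically good codes on which $\lfloor\sqrt n\rfloor$ levels fail to correct $O(n^{1-1/(2A)})$ errors. There is also a version for graphs that are regular on both sides.

\begin{theorem}[Regular graphs]\label{thm:reg}
For all $\epsilon<2/3$ and $\zeta>0$ there are $c$ and infinitely many $d$ for which the following holds. For some $\delta,\tau>0$ (depending on $d$) and infinitely many $n$, there is a $(c,\epsilon,\delta)$-expander with $n$ variables and all check degrees equal to $d$, on which the decoder of level $\lfloor\tau n\rfloor$ fails on some set of at most $d^{-1+\zeta}\delta n$ errors.
\end{theorem}

Our last theorem concerns Gallager's ensemble \cite{Gal63}. Here the checks are the blocks of $c$ independent uniformly random partitions of $[n]$ into blocks of size $d$.

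\begin{theorem}[Random codes]\label{thm:rand}
Let $Q$ be a power of $2$, let $3\le c\le Q+1$, and let $Q+1$ divide $d$. Let $s\ge2$ be even, put $k=n/Q^s$, and let $t$ be an integer with $d\le t\le k/(Qc^s)^A$. With probability at least $1-9k^{-1/3}$, a graph from Gallager's ensemble has a level-$t$ solution for the zero syndrome such that
\[
\bigl|\pE|y|-k\bigr|\le k^{2/3},\qquad
\pE\bigl[|y|^2\bigr]\le k^2+6k^{5/3},\qquad
\pE|N(\supp y)|\le\tfrac c2\,\pE|y|.
\]
\end{theorem}

To interpret this, consider the inequalities
\begin{align}
|y|^2&\ge D|y|,\label{eq:dist}\\
|N(\supp y)|&\ge\epsilon c|y|\Bigl(1-\frac{|y|}{\delta n}\Bigr).\label{eq:exp}
\end{align}
The first holds for all codewords exactly when the minimum distance is at least $D$. The second holds for all $y$ in any $(c,\epsilon,\delta)$-expander. We say that level $t$ \emph{proves} an inequality if it holds after applying any level-$t$ solution for the zero syndrome to both sides. This is the case whenever the inequality has a sum-of-squares proof of degree $2t$ from the parity checks.

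\begin{corollary}\label{cor:rand}
Fix $c,Q,d$ as in Theorem~\ref{thm:rand}. Each of the following holds in Gallager's ensemble with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item For fixed $\alpha,\delta>0$ and $\epsilon>1/2$, some level $t=\Omega(n)$ proves neither \eqref{eq:dist} with $D=\alpha n$ nor \eqref{eq:exp}.
\item For fixed $\gamma,\zeta$ with $A\log_Qc<\zeta<\gamma<1$, level $\lfloor n^{\gamma-\zeta}\rfloor$ does not prove \eqref{eq:dist} with $D=n^\gamma$.
\end{enumerate}
\end{corollary}

The first item covers the classical $(3,6)$-regular codes, whose true distance is linear \cite{Gal63}. The second says that for large $Q$ the hierarchy needs nearly as many levels as the weight $D$ that exhaustive search would examine. The value $1/2$ is the expansion that Kahale's spectral bound \cite{Kah95} certifies for random regular graphs. Kunisky and Yu \cite{KY} showed, assuming a conjecture on random lifts, that no polynomial time algorithm certifies more when $c=d$ and $d-1$ is a prime power. Corollary~\ref{cor:rand} gives an unconditional counterpart for linearly many Lasserre levels, in Gallager's ensemble and for powers of $2$.

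Section~\ref{sec:gs} recalls how systems of linear equations give Lasserre solutions. Section~\ref{sec:sparse} contains our construction. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main} and the remaining statements in Section~\ref{sec:rest}.

\section{Implicit result of Grigoriev and Schoenebeck}\label{sec:gs}
Let $\F$ be a finite field of characteristic $2$ and let $G=(L,R,E)$ be a Tanner graph. Suppose that each node $v\in L\cup R$ has a \emph{state} $x_v$, ranging over a finite-dimensional $\F$-vector space. Suppose that each edge $e=\{i,j\}$ carries an equation $\Phi_e(x_i,x_j)=0$, where $\Phi_e$ is an affine map into $\F^s$. We write $x$ for the tuple of all states.

\begin{definition}[Derivations]
A \emph{derivation} is a family $\lambda=(\lambda_e)_{e\in E}$ of row vectors in $\F^s$. Write
\[
\sum_{e}\lambda_e\Phi_e(x)=\partial\lambda(x)+\kappa(\lambda),
\]
where $\partial\lambda$ is a linear form and $\kappa(\lambda)\in\F$. The \emph{support} of $\lambda$ is the subgraph formed by the edges with $\lambda_e\ne0$, and $|\lambda|$ is the number of these edges. The \emph{boundary} $\bd(\lambda)$ is the set of nodes on whose states $\partial\lambda$ depends. Given a parameter $T$, we call $\lambda$ \emph{short} if $|\lambda|\le T$.
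\end{definition}

The \emph{width} of a linear form $\phi(x)$ is the number of nodes on which it depends. Let $\Tr:\F\to\F_2$ be the trace. The characters $\chi_\phi=(-1)^{\Tr\phi}$ form a basis of the real functions of $x$. A real function has width at most $w$ if it is a combination of characters of forms of width at most $w$.

The next theorem is implicit in \cite{Gri01,Sch08}, and in \cite{Tul09} for larger alphabets. We include the argument because we need this exact form.

\begin{theorem}[Implicit in \cite{Gri01,Sch08,Tul09}]\label{thm:gs}
Let $\theta\ge1$, assume that $|\lambda|\le\theta|\bd(\lambda)|$ for every short derivation $\lambda$, and put $w=T/(2\theta)$. There is a linear functional $\pE$ on the functions of width at most $w$ such that:
\begin{enumerate}
\item $\pE[1]=1$, and $\pE[f^2]\ge0$ if $f$ has width at most $w/2$.
\item Let $j\in R$. If $f$ has width at most $w-|N(j)|-1$ and vanishes whenever the equations of all edges at $j$ hold, then $\pE[f]=0$.
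\item For $\phi$ of width at most $w$, we have $\pE[\chi_\phi]=\pm1$ if $\phi=\partial\lambda$ for a short $\lambda$, and $\pE[\chi_\phi]=0$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a form $\phi$ of width at most $w$ \emph{derivable} if $\phi=\partial\lambda$ for a short $\lambda$. Then $|\lambda|\le T/2$. This $\lambda$ is unique, because the sum of two candidates is short and has empty boundary. Put $\pE[\chi_\phi]=(-1)^{\Tr\kappa(\lambda)}$ for derivable $\phi$, and $\pE[\chi_\phi]=0$ otherwise. This gives item 3 and $\pE[1]=1$.

Suppose that $\phi$ and $\phi+\phi'$ have width at most $w$ and that $\phi'$ is derivable. Adding derivations shows that $\phi$ is derivable if and only if $\phi+\phi'$ is, and that
\begin{equation}\label{eq:mult}
\pE[\chi_{\phi+\phi'}]=\pE[\chi_\phi]\,\pE[\chi_{\phi'}].
\end{equation}
So ``$\phi+\phi'$ is derivable'' is an equivalence relation on the forms of width at most $w/2$. Choose a representative $\phi_C$ of each class $C$. For $f=\sum f_\phi\chi_\phi$ of width at most $w/2$, \eqref{eq:mult} gives
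\[
\pE[f^2]=\sum_C\Bigl(\sum_{\phi\in C}f_\phi\,\pE[\chi_{\phi+\phi_C}]\Bigr)^2\ge0 .
\]
Finally, let $I_j$ be the indicator that all equations at $j$ hold. It is the average of $(-1)^{\Tr\kappa(\lambda)}\chi_{\partial\lambda}$ over the derivations supported on edges at $j$. If $w\ge|N(j)|+1$, these are short and their boundaries have at most $|N(j)|+1$ nodes. For $f$ as in item 2, \eqref{eq:mult} therefore gives $\pE[f]=\pE[fI_j]=0$.
\end{proof}

\section{Sparse solutions on random graphs}\label{sec:sparse}
We work in a model that contains Gallager's ensemble and also lets us plant an error set. Fix a power of two $Q$, an integer $3\le c\le Q+1$ and an even integer $s=2r\ge2$. Put $\F=\F_Q$ and $q=Q^s$.

\begin{definition}[Layouts]\label{def:layout}
A \emph{layout} consists of a partition of $[n]$ into \emph{classes}, together with $c$ partitions of $[n]$ into ordered \emph{blocks}. These $c$ partitions are called \emph{colors}. A color is \emph{light} if all its blocks have size $Q+1$ and \emph{heavy} if they all have size $q+1$. Every color must be light or heavy.

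The \emph{random graph} of the layout has one check node for each block. For each color we draw an independent uniformly random permutation $\pi$ of $[n]$ that preserves every class, and we join the variable $i$ to the block containing the position $\pi(i)$. The edges at a node are labeled by \emph{ports}: by their colors at a variable, and by their positions in the block at a check.
\end{definition}

\begin{theorem}\label{thm:key}
There is an absolute constant $K\ge1$ for which the following holds. Consider a layout whose classes have size at least $m$ and whose largest block has size $\Delta$. Put
\[
\Gamma=(\Delta c^s)^K,\qquad T=\frac{m}{q\Gamma},\qquad k=\frac nq ,
\]
and let $t$ be an integer with $\Delta\le t\le T/\Gamma$. Let $\sigma$ be $0$ on light checks and $1$ on heavy checks. With probability at least $1-6k/T^2-3/\sqrt T$, the random graph has a level-$t$ solution for $\sigma$ such that
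\begin{enumerate}
\item $\sum_i\bigl|\pE[y_i]-1/q\bigr|\le k/\sqrt T$;
\item $\pE[|y|^2]\le k^2(1+6/\sqrt T)$;
\item on each light check, the induced distribution is supported on patterns of weight $0$ or $2$.
\end{enumerate}
\end{theorem}

\subsection{The equations}
Following Ghazi and Lee \cite{GL}, we give each variable a state in a large alphabet and let $y_i=1$ mean that the state is zero. As they do, we obtain the right parities from incidence properties of finite planes in characteristic $2$. The new ingredient is that variables and checks group the $s$ coordinates into pairs in two staggered ways, as in odd-even transposition sort.

For $p=(u,u')\in\F^2$ and $\beta\in\F\cup\{\infty\}$ define linear forms and offsets by
\begin{align*}
\ell_\beta(p)&=\beta u+u', & \ell'_\beta(p)&=u, & o_\beta&=\beta^2 \qquad(\beta\in\F),\\
\ell_\infty(p)&=u, & \ell'_\infty(p)&=u', & o_\infty&=0 .
\end{align*}
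The forms $\ell_\beta,\ell'_\beta$ are independent, and no two of the forms $\ell_\beta$ are proportional. We identify the ports of a light check with $\F\cup\{\infty\}$. We identify the ports of a variable with distinct elements of the same set, which is possible since $c\le Q+1$. We identify the ports of a heavy check with $\F_q\cup\{\infty\}$, and $\F_q$ with $\F^s$ as an $\F$-vector space.

Each node shows at each port $\beta$ a \emph{view} of its state, which is a column vector in $\F^s$.
\begin{itemize}
\item A variable has a state $(p_1,\dots,p_r)\in(\F^2)^r$ and shows
\[
\bigl(\ell_\beta(p_1),\ell'_\beta(p_1),\ \dots,\ \ell_\beta(p_r),\ell'_\beta(p_r)\bigr).
\]
\item A light check has a state $(p_0,p_1,\dots,p_r)\in\F\times(\F^2)^r$ and shows
\[
\bigl(p_0,\ \ell_\beta(p_1),\ell'_\beta(p_1),\ \dots,\ \ell_\beta(p_{r-1}),\ell'_\beta(p_{r-1}),\ \ell_\beta(p_r)+o_\beta\bigr).
\]
\item A heavy check has a state $(u,u')\in\F_q^2$. It shows $\beta u+u'$ at $\beta\in\F_q$, and $u$ at $\infty$.
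\end{itemize}
All views are surjective affine maps, and the views of a variable are linear bijections. For each edge $e$ draw an independent uniformly random invertible lower triangular matrix $M_e\in\F^{s\times s}$. The equation of the edge $e$ between a variable $i$ and a check $j$ is
\[
\Phi_e(x_i,x_j)=(\text{view of $i$ at $e$})+M_e\cdot(\text{view of $j$ at $e$})=0 .
\]
Set $y_i=1$ if $x_i=0$, and $y_i=0$ otherwise. A function of $y$ of degree $g$ then becomes a function of $x$ of width at most $g$.

\begin{proposition}\label{prop:parity}
Suppose that the equations of all edges at a check $j$ hold. Then $\sum_{i\in N(j)}y_i$ is $0$ or $2$ if $j$ is light, and it is $1$ or $q+1$ if $j$ is heavy.
\end{proposition}
\begin{proof}
The sum counts the ports at which $j$ shows the zero vector. For a heavy check this happens at all ports if $(u,u')=(0,0)$, and at exactly one port otherwise.

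For a light check it never happens unless $p_0,\dots,p_{r-1}$ all vanish. In that case write $p_r=(u,u')$ and count the $\beta$ with $\ell_\beta(p_r)=o_\beta$. If $u\ne0$ then $\infty$ does not count, and $\beta^2+u\beta=u'$ has either no root or two roots $\beta,\beta+u$. If $u=0$ then $\infty$ counts, and $\beta^2=u'$ has exactly one root.
\end{proof}

\subsection{The structure of derivations}
Let $\lambda$ be a derivation. The \emph{height} $h(e)\in[s]$ of an edge in its support is the index of the last nonzero coordinate of $\lambda_e$. Since $M_e$ is lower triangular and invertible, the last nonzero coordinate of $\lambda_eM_e$ has the same index. We orient edges of odd height toward their variable, and edges of even height toward their check.

A node of the support is \emph{plain} if it has degree $2$ there and is not in $\bd(\lambda)$. Otherwise it is \emph{special}. As views are surjective, every node of degree $1$ is in the boundary.

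\begin{proposition}\label{prop:height}
Let $v$ be a plain node with edges $e,e'$. Then $v$ is not a heavy check. If $e$ points to $v$, then $h(e')=h(e)+1$, and so $e'$ points away from $v$. If both edges point away from $v$, then $h(e')=h(e)$.
\end{proposition}
\begin{proof}
Each of the two edges contributes to $\partial\lambda$ a nonzero linear form in $x_v$, and the two forms are equal. This is impossible at a heavy check, where any two views together take all values in $\F_q^2$.

Let $v$ be a variable. The last component of $x_v$ on which the form of $e$ depends is $p_l$, where $l=\lceil h(e)/2\rceil$. The same holds for $e'$, so both heights lie in $\{2l-1,2l\}$. An edge of height $2l-1$ at port $\beta$ depends on $p_l$ through a nonzero multiple of $\ell_\beta$. The two ports are distinct, so the heights cannot both be $2l-1$. This is the claim, since $2l-1$ is the height that points to $v$.

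For a light check take $l=\lfloor h(e)/2\rfloor$. In the same way both heights lie in $\{2l,2l+1\}$, and they cannot both be $2l$, which is the height that points to $v$.
\end{proof}

Now let $\lambda\ne0$ have connected support. Let $B=|\bd(\lambda)|$, and let $\rho$ be the \emph{cycle rank} of the support, that is, the number of edges minus the number of nodes plus one. If we follow the arrows through plain nodes, the height increases at every step, so we meet a special node within $s$ edges. The support therefore splits into \emph{threads}: paths with plain interior nodes and with special ends, which may coincide. No plain node is a sink. Hence a thread has at most one source in its interior, and it has at most $2s$ edges.

Let $P$ be the number of threads. The degrees $g$ of the special nodes sum to $2P$, and the numbers $g-2$ sum to $2\rho-2$. A special node satisfies $g\le3(g-2)$ if it is outside the boundary, and $g\le3(g-2)+4$ in any case. Thus
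\begin{equation}\label{eq:threads}
1\le P\le3(\rho-1)+2B\qquad\text{and}\qquad|\lambda|\le2sP .
\end{equation}

So a large derivation with a small boundary has many cycles. Such derivations are unlikely to exist, by the next proposition, which we prove in Section~\ref{sec:count}.

\begin{proposition}\label{prop:count}
Let $Z(\rho,B)$ be the number of nonzero derivations with $|\lambda|\le m/2$, connected support of cycle rank $\rho$, and $B$ boundary nodes. There is an absolute constant $K_0\ge1$ such that, with $\Lambda=(\Delta c^s)^{K_0}$ and $0^0=1$,
\[
\Ex Z(\rho,B)\le n\,q^{\rho-1+B}\,\Lambda^{\rho+B}\,(\rho/m)^\rho .
\]
The expectation is over the graph and the matrices $M_e$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Choose $K$ so large that always $\Gamma\ge4Q\Lambda^2$ and $\Gamma\ge80s^2$. Then $1\le T\le m/2$ and $2qQ\Lambda^2/m\le1/(2T)$. A short derivation with connected support has $\rho\le T$.

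Call such a derivation \emph{bad} if $\rho\ge2$ and $B\le\rho/s$. In this range $q^B\le Q^\rho$ and $\Lambda^B\le\Lambda^\rho$, and $B$ takes at most $2^\rho$ values. By Proposition~\ref{prop:count}, the expected number of bad derivations is at most
\[
k\sum_{2\le\rho\le T}\Bigl(\frac{\rho}{2T}\Bigr)^\rho\le\frac{k}{T^2}\sum_{\rho\ge2}\rho^22^{-\rho}\le\frac{6k}{T^2}.
\]
For $B=1,2$ let $Z_B$ count the short derivations with connected support and $B$ boundary nodes. By \eqref{eq:threads}, $B=1$ forces $\rho\ge1$. Hence
\[
\Ex Z_1\le n\sum_{1\le\rho\le T}\Bigl(\frac\rho{2T}\Bigr)^\rho\le\frac{2n}T,
\qquad
\Ex Z_2\le nq\Lambda^2\sum_{0\le\rho\le T}\Bigl(\frac\rho{2T}\Bigr)^\rho\le nq\Gamma\le\frac{n^2}T .
\]
By Markov's inequality, with probability at least $1-6k/T^2-3/\sqrt T$ there is no bad derivation, $Z_1\le n/\sqrt T$ and $Z_2\le n^2/\sqrt T$. Fix such an outcome.

A short derivation with connected support now has $\rho\le1$ or $\rho<sB$. In both cases \eqref{eq:threads} gives $|\lambda|\le10s^2B$. Size and boundary size add over the components of the support, so this bound holds for every short derivation. In particular, each component contains a boundary node.

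Apply Theorem~\ref{thm:gs} with $\theta=10s^2$. We have $w=T/(20s^2)\ge4t\ge2t+\Delta+1$. By Proposition~\ref{prop:parity}, the restriction of $\pE$ to functions of $y$ of degree at most $2t$ is a level-$t$ solution for $\sigma$, and it satisfies item 3.

It remains to estimate the moments. The function $y_i$ is the average of the $q$ characters that depend only on $x_i$. Let $z_i$ and $z_{ii'}$ count the short derivations with connected support and with boundary $\{i\}$ and $\{i,i'\}$, respectively. By item 3 of Theorem~\ref{thm:gs},
\[
\Bigl|\pE[y_i]-\frac1q\Bigr|\le\frac{z_i}q,\qquad
\pE[y_iy_{i'}]\le\frac{(1+z_i)(1+z_{i'})+z_{ii'}}{q^2}\quad(i\ne i').
\]
Summing the first bound gives item 1. Summing the second gives
\[
\pE[|y|^2]\le\frac{n+Z_1}{q}+\frac{(n+Z_1)^2+2Z_2}{q^2}\le 2k+k^2\Bigl(1+\frac5{\sqrt T}\Bigr).
\]
Item 2 follows because $k\ge\Gamma T\ge2\sqrt T$.
\end{proof}

\subsection{Counting derivations}\label{sec:count}
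\begin{proof}[Proof of Proposition~\ref{prop:count}]
The \emph{shape} of a derivation consists of its support, its heights and its boundary. We need only consider shapes whose nodes of degree $1$ are in the boundary and which obey Proposition~\ref{prop:height}. These shapes split into threads and satisfy \eqref{eq:threads}.

\smallskip\noindent
\emph{Step 1: derivations of a given shape.} Fix the graph and a shape with edge set $H$. Let $\nu$ be the number of plain nodes that are not sources. We claim that the expected number of derivations of this shape, over the choice of the matrices, is at most
\begin{equation}\label{eq:shape}
q^{\rho-1+B}\cdot2^{|H|}\,Q^{-\nu/2}.
\end{equation}
For each $e\in H$ choose two row vectors of height $h(e)$: a vector $\lambda_e$ at the variable end, and a candidate $\mu_e$ for $\lambda_eM_e$ at the check end. Require that the resulting linear forms cancel at every node outside the boundary. This requirement does not involve the matrices. The vector $\lambda_eM_e$ is uniform among the $(Q-1)Q^{h(e)-1}$ vectors of height $h(e)$, as one sees by exposing row $h(e)$ of $M_e$ last. So all the candidates are correct with probability at most $\prod_{e\in H}2Q^{-h(e)}$.

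Charge a factor $Q^{-h(e)/2}$ to each end of $e$. Consider a node of degree $g$ whose heights have sum $\Sigma$ and maximum $h^*$. There are at most $Q^\Sigma$ choices for its vectors. After charging, it contributes at most $Q^{\Sigma/2}\le q^{g/2}$. If it is outside the boundary, then $g\ge2$, and its vector on one edge of height $h^*$ is determined by the others, since views are surjective. It then contributes at most
\[
Q^{\Sigma/2-h^*}\le Q^{(g/2-1)h^*}\le q^{g/2-1}.
\]
At a plain node that is not a source, the heights are $h^*-1$ and $h^*$, so the contribution is at most $Q^{-1/2}$. The sum of $g/2-1$ over all nodes is $\rho-1$, and \eqref{eq:shape} follows.

\smallskip\noindent
\emph{Step 2: descriptions of shapes.} We describe a shape by a \emph{plan}, which has three parts.
\begin{enumerate}
\item A connected multigraph whose nodes stand for the special nodes and whose $P$ edges stand for the threads. It is given as a rooted plane tree, traversed away from the root, together with a multiset of $\rho$ further edges, each with a direction of traversal. The boundary nodes are marked.
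\item The location of the root in $G$.
\item For each thread, its sequence of heights and the ports at its two ends. For each interior node, whether it is a variable or a light check, and the port by which the traversal leaves it.
\end{enumerate}

By \eqref{eq:threads}, $P+1\le3(\rho+B)$. For a given $P$ there are at most $4^P$ trees and $2^{P+1}$ markings. The number of multisets is at most
\[
\binom{(P+1)^2+\rho}{\rho}\le(30\rho)^\rho\,9^B .
\]
For $\rho\ge1$ this uses $(P+1)^2+\rho\le10(\rho+B)^2$ and $(1+B/\rho)^{2\rho}\le9^B$. So part 1 has at most $2^{O(\rho+B)}\rho^\rho$ choices. Part 2 has at most $n+cn/(Q+1)\le2n$ choices.

We count the choices in part 3 thread by thread, weighted by the thread's share of the factor $2^{|H|}Q^{-\nu/2}$ in \eqref{eq:shape}. A thread has at most $2s$ edges, consecutive heights differ by at most one, and node types alternate. So there are $2^{O(s)}$ choices of heights and types. Suppose that the interior has $v$ variables and $v'$ checks. Then $v,v'\le s$ and $v'\le v+1$, and at most one interior node is a source. The weighted number of choices of ports is at most
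\[
\Delta^2\,c^{v}(Q+1)^{v'}\cdot2^{2s}\,Q^{-(v+v'-1)/2}\le\Delta^2(8c)^s\,Q^{(v'-v+1)/2}\le\Delta^3(8c)^s .
\]
Thus part 3 has total weight at most $(\Delta c^s)^{O(\rho+B)}$.

\smallskip\noindent
\emph{Step 3: the probability of a plan.} Follow a plan from its root, exposing the random permutations one edge at a time. Traverse the threads of the tree first and the other $\rho$ threads afterwards. The ports determine every step, so a plan describes at most one shape in $G$. If it does describe one, each step exposes a new edge, and the last edge of each of the $\rho$ further threads arrives at a prescribed port of an already located node.

Given the past, the other end of a new edge is uniform among the unexposed positions, or the unexposed variables, of one color and one class. There are at least $m/2$ of these, since $|H|\le m/2$. Hence the plan describes a shape with probability at most $(2/m)^\rho$.

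Multiplying the bounds of the three steps gives
\[
\Ex Z(\rho,B)\le2n\,q^{\rho-1+B}(\Delta c^s)^{O(\rho+B)}(2\rho/m)^\rho,
\]
with absolute implied constants. Since $\rho+B\ge1$ by \eqref{eq:threads}, the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We plant an error set that satisfies all light checks and violates all heavy checks. Two thirds of the colors will be light. An ordinary variable gets its expansion $2/3$ from the light checks. An error shares each light check with another error and gets only $1/3$ from them, but it gets nearly $1/3$ more from the heavy checks.

Let $c=3a$ with $a\ge2$. Let $Q\ge c$ be a power of $2$, and let $q=Q^s$ with $s\ge2$ even. For a positive multiple $u$ of $Q+1$ put
\[
n=(6a-4)u(q+1),\qquad J=n/(Q+1).
\]

\begin{definition}[Planted layout]\label{def:planted}
The classes are $U_1,\dots,U_a$, each of size $6u$, and $W=[n]\setminus U$, where $U=U_1\cup\dots\cup U_a$.
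\begin{enumerate}
\item There are $2a$ light colors. In each of them, $|U|/2$ of the $J$ blocks contain exactly two elements of $U$, and the other blocks contain none.
\item There are $a$ heavy colors, each with $(6a-4)u$ blocks. In the $l$-th of them, $2u$ blocks meet $U$ in exactly three elements, all from $U_l$. Each of the other $6(a-1)u$ blocks meets $U$ in exactly one element, which is from $U\setminus U_l$.
\end{enumerate}
\end{definition}

We have $|U|=\frac{c}{c-2}\cdot\frac n{q+1}$. Since $q\ge c$, we also have $\frac{c}{c-2}\cdot\frac q{q+1}\ge\frac{c-1}{c-2}$. Therefore
\begin{equation}\label{eq:U}
\Bigl(1+\frac1c\Bigr)\frac nq<|U|\le\frac{3n}{2(q+1)} .
\end{equation}
In particular $|U|/2\le J$, so the layout exists, and $|W|\ge n/2$. The random permutations preserve the classes. So in the random graph, the syndrome of $U$ is always $0$ on light checks and $1$ on heavy checks.

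\begin{proposition}\label{prop:fail}
Let $A_0=9K+9$, and let $t$ be an integer with $q+1\le t\le n/q^{A_0}$. With probability at least $1/2$, the random graph of the planted layout has a level-$t$ solution for the syndrome of $U$ whose cost is less than $|U|$.
\end{proposition}
\begin{proof}
We use Theorem~\ref{thm:key} with $\Delta=q+1$ and $m=|U|/a\ge n/q^2$. As $c^s\le q$, we have $\Gamma\le q^{3K}$. Thus $T/\Gamma\ge n/q^{6K+3}\ge t$. The assumption on $t$ gives $n\ge q^{A_0}$, so $T\ge n/q^{3K+3}\ge n^{2/3}$. The failure probability in Theorem~\ref{thm:key} is therefore at most $9n^{-1/3}<1/2$. The solution costs at most $(1+n^{-1/3})n/q\le(1+1/c)n/q$, which is less than $|U|$ by \eqref{eq:U}.
\end{proof}

We prove expansion at the same time for a variant needed in Theorem~\ref{thm:reg}. The \emph{padded graph} has a set $W'$ of $J(q-Q)$ additional variables. Every light block receives $q-Q$ additional positions. In each light color, $W'$ is assigned to these positions by an independent uniformly random bijection. In each heavy color, $W'$ is cut arbitrarily into new checks of size $q+1$, which is possible since $q+1$ divides $J$. The padded graph has $J(q+1)$ variables of degree $c$, and all its checks have degree $q+1$.

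\begin{proposition}\label{prop:expand}
Let $b\ge2$ be an integer. Consider the random graph of the planted layout, padded or not, and let $\hat n$ be its number of variables. With probability at least $8/9$, every set $S$ of at most
\[
z_0=J\Bigl(\frac{J}{30\cdot4^{a+b}\,\hat n}\Bigr)^{1/(b-1)}
\]
variables satisfies $|N(S)|\ge(2a-1-b)|S|$.
\end{proposition}
\begin{proof}
Fix $S$ with $1\le z=|S|\le z_0$, and note that $z_0\le J/4$. In each light color, expose the positions of $S\cap U$, and then those of $S\setminus U$ one at a time. An edge from $S\setminus U$ is a \emph{repeat} if it enters a block that has already been met.

At most $z$ blocks of a color are ever met. Given the past, an edge from $W$ is a repeat with probability at most $z(Q+1)/(n/2-z)\le4z/J$. For an edge from $W'$ the probability is at most $z(q-Q)/(|W'|-z)\le4z/J$. There are at most $2az$ edges to consider, so $bz$ or more repeats occur with probability at most $4^{az}(4z/J)^{bz}$. The probability that this happens for some $S$ is at most
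\[
\sum_{1\le z\le z_0}\Bigl(\frac{3\hat n}{z}\cdot4^a\Bigl(\frac{4z}J\Bigr)^b\Bigr)^z\le\sum_{z\ge1}10^{-z}=\frac19 .
\]

Suppose that $S$ has fewer than $b|S|$ repeats. A light check contains at most two elements of $U$, so $S\cap U$ has at least $a|S\cap U|$ light neighbors. Each element of $U$ is the only element of $U$ in $a-1$ of its heavy checks. Therefore
\[
|N(S)|\ge a|S\cap U|+(a-1)|S\cap U|+2a|S\setminus U|-b|S|\ge(2a-1-b)|S|. \qedhere
\]
\end{proof}

The Main Theorem now follows by choosing the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A\ge2A_0$. Fix a power of two $Q\ge c/\eta$, and put $\alpha_0=1/(4Q^2)$. Given $\alpha<\alpha_0$, let $s$ be the least even integer with $q=Q^s\ge2/\alpha$. Then $s\ge2$ and $q\le2Q^2/\alpha$, so $q+1\le\alpha^{-2}$. The possible lengths $n$ are the multiples of $(6a-4)(Q+1)(q+1)$. This number is at most $q^3\le\alpha^{-6}\le n_0$, so we can choose $n\in[n_0,2n_0]$.

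The level $t=\lfloor\alpha^An\rfloor$ satisfies $q+1\le t\le n/q^{A_0}$. Apply Proposition~\ref{prop:fail}, and apply Proposition~\ref{prop:expand} with $b=2$ and no padding. With positive probability both conclusions hold. The resulting graph is a $(c,\frac23-\frac3c,\delta)$-expander with
\[
\delta=\frac{z_0}{n}=\frac1{30\cdot4^{a+2}(Q+1)^2},
\]
which does not depend on $\alpha$. It has at most $cn/(Q+1)\le\eta n$ checks, each of degree at most $q+1$. By \eqref{eq:U} we have $|U|\le\alpha n$, and the level-$t$ decoder fails on $U$.
\end{proof}

\section{Proofs of Theorems \ref{thm:reg} and \ref{thm:rand}}\label{sec:rest}
\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Choose an integer $b\ge2$ with $1/(b-1)<\zeta$. Then choose $a\ge2$ with $2a-1-b\ge3a\epsilon$, and a power of two $Q\ge c=3a$. For even $s$ put $d=q+1$. Take the padded graph, with $u$ large, and let $\hat n=Jd$ be its length.

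With positive probability, the conclusion of Proposition~\ref{prop:expand} holds for the padded graph, and that of Proposition~\ref{prop:fail} holds for its unpadded part with $t=\lfloor n/q^{A_0}\rfloor$. Substituting $y_i=0$ for all $i\in W'$ extends the solution to the padded graph at the same cost. So the level-$t$ decoder fails on $U$.

The ratios $\delta=z_0/\hat n$ and $\tau=n/(q^{A_0}\hat n)$ do not depend on $u$. By \eqref{eq:U}, $|U|\le\frac32J(Q+1)/d$. Hence $|U|/(\delta\hat n)=O(d^{-1+1/(b-1)})$, where the implied constant depends only on $a,b,Q$. This is at most $d^{-1+\zeta}$ for all large even $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take a layout with one class and $c$ light colors, so that $m=n$ and $\Delta=Q+1$. Merging the blocks of each color in fixed groups of $d/(Q+1)$ turns its random graph into a graph from Gallager's ensemble.

For $A\ge6K$ we have $\Gamma^3\le(Qc^s)^A$. The assumption on $t$ then gives $t\le k/\Gamma^3\le T/\Gamma$ and $k\ge\Gamma^3$, so $T=k/\Gamma\ge k^{2/3}$. With probability at least $1-9k^{-1/3}$, Theorem~\ref{thm:key} gives a level-$t$ solution with the two stated bounds on the moments of $|y|$.

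It is also a solution for the merged graph. Indeed, if $j$ is the union of the light checks $j_1,j_2,\dots$, then
\[
V_j=\sum_l V_{j_l}\prod_{l'<l}(1-2V_{j_{l'}}).
\]
Finally, by item 3 of Theorem~\ref{thm:key}, every nonzero pattern in the distribution induced on $N(j)$ has weight at least $2$. So the probability of a nonzero pattern is at most $\frac12\sum_{i\in N(j)}\pE[y_i]$. Summing over $j$ gives the last bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rand}]
As $k\to\infty$, the solution of Theorem~\ref{thm:rand} has $\pE|y|>0$ and $\pE[|y|^2]\le(1+o(1))k\,\pE|y|$. So for large $k$ it violates \eqref{eq:dist} if $2k\le D$, and it violates \eqref{eq:exp} if $2k\le(1-\frac1{2\epsilon})\delta n$.

For item 1, a large constant $s$ meets both conditions, and $t=\lfloor k/(Qc^s)^A\rfloor=\Omega(n)$. For item 2, choose an even $s$ with $n^\gamma/(2Q^2)<k\le n^\gamma/2$. Since $c^s\le n^{\log_Qc}$, we have $k/(Qc^s)^A\ge n^{\gamma-\zeta}\ge d$ for all large $n$.
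\end{proof}

\end{document}
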